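\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}
\declaretheorem[name=Theorem]{thm}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Piecewise Linearity and Convexity in Sequential-Move Dec-POMDPs:\\
The Sum-Over-Plays Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential central planning solves a decentralized partially observable Markov
decision process by fixing the decision rule of one agent at a time. It rests on
a theorem of \citet{peralez}: the optimal state- and action-value functions are
piecewise linear and convex. Their proof needs four lemmas, a backward
induction, and a theorem on Markov decision processes. This paper derives the
full statement from a single formula. First, the value of a policy is written as
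a sum over plays, each term of which contains one entry of the occupancy state
and one entry of each decision rule. Next, this form lets us round stochastic
rules to deterministic ones at no loss. Finally, only finitely many linear
functions remain, which settles both halves of the theorem together. The
argument needs neither a backward induction nor an outside result. Short proofs
of the accompanying reduction, sufficiency, and backup theorems are included.
\end{abstract}

\section{Introduction}

Decentralized partially observable Markov decision processes (Dec-POMDPs) model
teams whose members share a reward but not their observations. They are
NEXP-hard even over a finite horizon \citep{bernstein}, so exact methods depend
on whatever structure can be found. One source of structure is an offline
planner who chooses decision rules for the team and tracks the \emph{occupancy
state}, the distribution of the hidden state and the joint history
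\citep{dibangoye}. \citet{peralez} let this planner serve one agent at a time.
Their main structural result, Theorem~3 of their paper, states that the optimal
state-value function is piecewise linear and convex (PWLC) in the occupancy
state, and that the optimal action-value function is PWLC in the state-action
occupancy measure. This is what allows their algorithm to store values as
vectors.

A proof of that theorem has two tasks. The \textbf{linearity task} is to produce
the linear pieces. It is customarily handled backward in time, by pushing either
optimal values \citep{smallwood} or fixed-policy values
\citep{kaelbling,peralez} through Bellman's equations. The \textbf{finiteness
task} is to show that finitely many pieces suffice, although stochastic decision
rules form a continuum. \citet{peralez} devote four lemmas to the first task and
quote a theorem on Markov decision processes (MDPs) for the second.

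This paper handles both tasks with the product formula for the probability of a
play, which is familiar from the sequence form of extensive games
\citep{koller,aras}. The formula makes the value of a policy linear in each of
its arguments separately. Linearity in the occupancy state gives the pieces, and
linearity in each decision rule gives their finiteness.

Section~\ref{sec:models} sets up the models and relates them.
Section~\ref{sec:structure} presents the main theorem and the greedy backup.
Section~\ref{sec:discussion} compares the argument with earlier ones.
Theorems~1--4 carry the same numbers as in \citet{peralez}, to whom the results
are due. The proof of the main theorem is in Appendix~B.1 and uses none of the
other three.

\section{Sequential-Move Central Planning}
\label{sec:models}

This section describes the problem first as the agents see it and then as the
planner does. State, action, and observation sets of the agents' models are
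finite and nonempty. We write $\triangle(Y)$ for the probability distributions
on $Y$ and $\langle\cdot,\cdot\rangle$ for the standard inner product.

\subsection{Multi-Agent Formulation}

\begin{definition}
A sequential-move Dec-POMDP $M\doteq(X,U,Z,\rho,p,r,\ell')$ with $n$ agents,
initial distribution $b_0\in\triangle(X)$, and real weights $\lambda(\tau)$ runs
over epochs $\tau=0,\dots,\ell'-1$. In state $x\in X$ at epoch $\tau$, agent
$\rho(\tau)$ takes an action $u\in U(\tau)$ and the team earns
$\lambda(\tau)\,r_{x,u}(\tau)$. The next state $y$ and the joint observation
$z\in Z\doteq Z^1\times\dots\times Z^n$ are then drawn with probability
$p^{u,z}_{x,y}(\tau)$. Agent $i$ sees only $z^i$.
\end{definition}

Joint histories are given by $o_0\doteq\emptyset$ and
$o_{\tau+1}\doteq(o_\tau,u_\tau,z_{\tau+1})$, and $O_\tau$ is the set of those
at epoch $\tau$. For $o\in O_\tau$, let $h(o)$ be the private history of the
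acting agent $\rho(\tau)$, that is, its own actions and observations in $o$. A
\emph{decision rule} $a$ at epoch $\tau$ assigns a distribution
$a(\cdot\,|\,h)\in\triangle(U(\tau))$ to each such private history $h$. It is
\emph{deterministic} if all these distributions are point masses. There are
finitely many deterministic rules.

Let $A_\tau$ be the set of rules at epoch $\tau$. \citet{peralez} define rules
as deterministic and admit stochastic ones in their Appendix~D; everything below
holds under either reading of $A_\tau$. We abbreviate
$(a_\tau,\dots,a_{\ell'-1})$ to $a_{\tau:}$. A \emph{policy} is a sequence
$a_{0:}$, and its value is the expected total earning.

In a \emph{simultaneous-move} Dec-POMDP
$\mathtt M\doteq(\mathtt X,\mathtt U,\mathtt Z,\mathtt p,\mathtt r)$, all agents
act at each step $t=0,\dots,\ell-1$. Each draws its action independently from
its own rule, applied to its own history. The joint action
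$\mathtt u\in\mathtt U\doteq\mathtt U^1\times\dots\times\mathtt U^n$ earns
$\gamma^t\mathtt r_{\mathtt x,\mathtt u}$ in state $\mathtt x$ and leads to
state $\mathtt y$ and joint observation $\mathtt z$ with probability
$\mathtt p^{\mathtt u,\mathtt z}_{\mathtt x,\mathtt y}$.

\begin{restatable}[Proof in Appendix A.1]{thm}{thmreduction}
\label{thm:reduction}
Given a simultaneous-move Dec-POMDP $\mathtt M$, one can construct a
sequential-move Dec-POMDP $M$ of horizon $n\ell$ and a value-preserving map from
the policies of $M$ onto those of $\mathtt M$. In particular, the map sends
optimal policies to optimal policies.
\end{restatable}

It is therefore enough to study sequential moves. From here on $M$ is arbitrary
and need not come from this construction.

\subsection{Single-Agent Reformulation}

Draw $(x_\tau,o_\tau)$ from a distribution
$s\in S_\tau\doteq\triangle(X\times O_\tau)$ and run one epoch under a rule
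$a\in A_\tau$. The law of $(x_\tau,o_\tau,u_\tau)$ is the \emph{state-action
occupancy measure}
\[
(s\odot a)(x,o,u)\doteq s(x,o)\,a(u\,|\,h(o)).
\]
The expected earning and the law of $(x_{\tau+1},o_{\tau+1})$ are, respectively,
\begin{equation}
\label{eq:RT}
\begin{aligned}
R(s,a)&\doteq\sum_{x,o,u}(s\odot a)(x,o,u)\,\lambda(\tau)\,r_{x,u}(\tau),\\
T(s,a)\bigl(y,(o,u,z)\bigr)&\doteq\sum_{x}(s\odot a)(x,o,u)\,p^{u,z}_{x,y}(\tau).
\end{aligned}
\end{equation}

\begin{definition}
The sequential-move occupancy MDP ($so$MDP) $M'$ of $M$ has, at epoch $\tau$,
states $S_\tau$, actions $A_\tau$, reward $R$, and deterministic transition $T$.
\end{definition}

The total reward in $M'$ of the rules $a_{\tau:}$ from state $s$ is
\[
J_\tau(s,a_{\tau:})\doteq\sum_{k=\tau}^{\ell'-1}R(s_k,a_k),
\qquad s_\tau\doteq s,\quad s_{k+1}\doteq T(s_k,a_k).
\]
Run $M$ from $(x_\tau,o_\tau)\sim s$ under these rules. Since $T$ carries the
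law of each state-history pair to that of the next, $s_k$ is the law of
$(x_k,o_k)$ and $R(s_k,a_k)$ is the expected earning at epoch $k$. Hence
\emph{$J_\tau(s,a_{\tau:})$ is the expected total earning of this run}.

The optimal state- and action-value functions of $M'$ vanish at $\tau=\ell'$.
For $\tau<\ell'$ they are
\begin{equation}
\label{eq:values}
\upsilon^*_\tau(s)\doteq\sup_{a_{\tau:}}J_\tau(s,a_{\tau:}),
\qquad
q^*_\tau(s,a_\tau)\doteq\sup_{a_{\tau+1:}}J_\tau(s,a_{\tau:}).
\end{equation}
Splitting off the first term of $J_\tau$ gives
\begin{equation}
\label{eq:bellman}
q^*_\tau(s,a)=R(s,a)+\upsilon^*_{\tau+1}(T(s,a)),
\qquad
\upsilon^*_\tau(s)=\sup_{a\in A_\tau}q^*_\tau(s,a).
\end{equation}
So \eqref{eq:values} defines the same functions as Bellman's optimality
equations do. \citet{peralez} use both descriptions.

The planner could instead remember its \emph{exhaustive data}
$\iota_\tau\doteq(b_0,a_0,\dots,a_{\tau-1})$. These are the states of the
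\emph{data-driven MDP} $\pmb M$, where choosing $a_\tau$ appends it to the data
and yields the expected earning of $M$ at epoch $\tau$ under
$(\iota_\tau,a_\tau)$. The \emph{occupancy state} $s(\iota_\tau)\in S_\tau$ is
the law of $(x_\tau,o_\tau)$ under $\iota_\tau$.

\begin{restatable}[Proof in Appendix A.2]{thm}{thmsufficiency}
\label{thm:sufficiency}
The optimal state and action values of $\pmb M$ at $\iota_\tau$ are
$\upsilon^*_\tau(s(\iota_\tau))$ and $q^*_\tau(s(\iota_\tau),\cdot)$. The
problems $M$, $\pmb M$, and $M'$ started at $s(\iota_0)$ have the same optimal
policies. Choosing at each epoch a rule that maximizes $q^*_\tau$ at the current
occupancy state produces one of them.
\end{restatable}

The planner thus loses nothing by keeping only the occupancy state.

\section{Exploiting the Sum Over Plays}
\label{sec:structure}

This section gives the shape of the optimal value functions and then a way to
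update approximations of them. The idea is to gather everything that the planner
does not choose into one weight per play.

\begin{definition}
A play from epoch $\tau<\ell'$ is a sequence
\[
\omega\doteq(x_\tau,o_\tau,\;u_\tau,z_{\tau+1},x_{\tau+1},\;\dots,\;
u_{\ell'-1},z_{\ell'},x_{\ell'}).
\]
It determines $o_k$ and $h_k\doteq h(o_k)$ for $\tau\le k<\ell'$. Its weight is
\[
W(\omega)\doteq
\Bigl(\prod_{k=\tau}^{\ell'-1}p^{u_k,z_{k+1}}_{x_k,x_{k+1}}(k)\Bigr)
\Bigl(\sum_{k=\tau}^{\ell'-1}\lambda(k)\,r_{x_k,u_k}(k)\Bigr).
\]
\end{definition}

There are finitely many plays. Neither the plays nor their weights depend on an
occupancy state or a decision rule. We can now state the main theorem.

\begin{restatable}[Proof in Appendix B.1]{thm}{thmpwlc}
\label{thm:pwlc}
In every $so$MDP, $\upsilon^*_\tau$ is PWLC in $s$ and $q^*_\tau$ is PWLC in
$s\odot a$. Precisely, for each $\tau<\ell'$ there are finite sets
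$V_\tau\subset\mathbb R^{X\times O_\tau}$ and
$B_\tau\subset\mathbb R^{X\times O_\tau\times U(\tau)}$ such that, for all
$s\in S_\tau$ and $a\in A_\tau$,
\[
\upsilon^*_\tau(s)=\max_{\alpha\in V_\tau}\langle s,\alpha\rangle,
\qquad
q^*_\tau(s,a)=\max_{\beta\in B_\tau}\langle s\odot a,\beta\rangle.
\]
Moreover, deterministic rules attain both suprema in \eqref{eq:values}.
\end{restatable}

Theorem~\ref{thm:pwlc} holds on the whole simplex, whether or not $s$ is
reachable from $b_0$. It includes the max-plane representation that
\citet{peralez} state as their Corollary~1. Its proof improves a decision rule
by choosing a best action separately at each private history. Applied to a
single epoch, that step is the greedy backup.

\begin{restatable}[Proof in Appendix B.2]{thm}{thmbackup}
\label{thm:backup}
Let $\tau<\ell'$ and $s\in S_\tau$. Let
$\upsilon\doteq\max_{\alpha\in V}\langle\cdot,\alpha\rangle$ for a finite
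nonempty set $V\subset\mathbb R^{X\times O_{\tau+1}}$. For each $\alpha\in V$,
define a vector $\beta_\alpha$ and a deterministic rule $d_\alpha$ by
\begin{align*}
\beta_\alpha(x,o,u)&\doteq\lambda(\tau)\,r_{x,u}(\tau)
 +\sum_{y,z}p^{u,z}_{x,y}(\tau)\,\alpha\bigl(y,(o,u,z)\bigr),\\
d_\alpha(h)&\in\argmax_{u\in U(\tau)}
 \sum_{(x,o)\colon h(o)=h}s(x,o)\,\beta_\alpha(x,o,u).
\end{align*}
Let $(d,\beta)$ be a pair $(d_\alpha,\beta_\alpha)$ with the largest value of
$\langle s\odot d_\alpha,\beta_\alpha\rangle$, and put
$\alpha^s(x,o)\doteq\beta(x,o,d(h(o)))$. Then, for all $s'\in S_\tau$,
\[
\langle s',\alpha^s\rangle\le
\max_{a\in A_\tau}\bigl[R(s',a)+\upsilon(T(s',a))\bigr].
\]
At $s'=s$, equality holds and $d$ attains the maximum. Computing $d$ and
$\alpha^s$ takes $\pmb O(|V||X|^2|O_\tau||U(\tau)||Z|)$ operations.
\end{restatable}

If $\upsilon\le\upsilon^*_{\tau+1}$, then
$\langle\cdot,\alpha^s\rangle\le\upsilon^*_\tau$ by \eqref{eq:bellman}, so
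$\alpha^s$ may be added to a stored lower bound at epoch $\tau$. The cost is
polynomial in the sizes of the model, $s$, and $V$, although $|O_\tau|$ can grow
exponentially with $\tau$.

\section{Discussion}
\label{sec:discussion}

The closest argument is Appendix~D of \citet{peralez}, the only earlier proof of
the full sequential-move statement that we know. It shows that $R$ and $T$ are
bilinear, proves by backward induction that fixed-policy state values are
linear, and extends this to action values. It then quotes the existence of
deterministic optimal policies in MDPs and takes a maximum over finitely many
policies. We keep that last step, which is also the policy-tree argument of
\citet{kaelbling}. One formula replaces the four lemmas, and rounding replaces
the quoted theorem. Rounding also supplies a point left implicit there: the
quoted theorem says that the planner need not randomize among its actions, but
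those actions may themselves be stochastic rules.

The other known routes concern related models. \citet{smallwood} proved the PWLC
property for POMDPs by showing that each Bellman backup preserves it.
\citet{dibangoye} established it for simultaneous-move Dec-POMDPs, and
\citet{cunha} gave a simpler proof of that case within a study of partially
observable games. One can also recast a Dec-POMDP as a non-observable MDP
\citep{oliehoek}, which leaves the work to the POMDP theorem. Planning over
distributions with one controller per stage goes back to \citet{witsenhausen},
and \citet{escudie} have carried sequential central planning over to zero-sum
games. Unlike an argument by backups, the sum over plays carries no invariant
from one epoch to the next. It never uses the form of $W$ either. The PWLC
property comes solely from the fact that each of the finitely many plays
consults each rule once.

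The ingredients are classical. Factoring the probability of a play into the
contributions of chance and of the players underlies the work of \citet{kuhn}
and the sequence form of \citet{koller}, which \citet{aras} applied to
Dec-POMDPs. Rounding one argument at a time is the usual way to maximize a
multilinear function over simplices. The proofs of
Theorems~\ref{thm:reduction}, \ref{thm:sufficiency}, and \ref{thm:backup} are
condensed versions of those of \citet{peralez}, including their ideas of storing
pending actions in the state and maximizing history by history. What this paper
offers is the direct proof of Theorem~\ref{thm:pwlc}. That theorem is
elementary, and for state values with deterministic rules a backward induction
is about as short. The gain is that a single identity covers state values,
action values, and stochastic rules.

\appendix
\part*{Supplementary Material}

\section{On the Equivalence of the Formulations}

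\subsection{Proof of Theorem \ref{thm:reduction}}

\thmreduction*
\begin{proof}
Split step $t$ into a round of epochs $\tau=nt+i-1$ for $i=1,\dots,n$, with
$\rho(\tau)\doteq i$, $U(\tau)\doteq\mathtt U^i$, and
$\lambda(\tau)\doteq\gamma^t$. Let $Z\doteq\mathtt Z$ and fix $\bar z\in Z$.
States are pairs $(\mathtt x,w)\in\mathtt X\times\mathtt U$. Initially
$\mathtt x$ is drawn as in $\mathtt M$ and $w$ has a fixed value. The action of
agent $i$ overwrites coordinate $i$ of $w$, giving $w'$.
\begin{itemize}
\item If $i<n$, the reward is $0$, the next state is $(\mathtt x,w')$, and the
observation is $\bar z$.
\item If $i=n$, the reward is $\mathtt r_{\mathtt x,w'}$, and the next state
$(\mathtt y,w')$ and observation $\mathtt z$ are drawn with probability
$\mathtt p^{w',\mathtt z}_{\mathtt x,\mathtt y}$.
\end{itemize}

When agent $i$ acts in round $t$, its private history is a step-$t$ private
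history $\mathtt o^i$ of $\mathtt M$, padded with $\bar z^i$ at fixed positions.
Padding is injective, so restricting rules to padded histories maps the policies
of $M$ onto those of $\mathtt M$. Let $\mathtt a^i_t$ be the restricted rules.
Given $\mathtt x$ and the histories, round $t$ produces
$(\mathtt u,\mathtt y,\mathtt z)$ with probability
$\mathtt p^{\mathtt u,\mathtt z}_{\mathtt x,\mathtt y}
\prod_i\mathtt a^i_t(\mathtt u^i\,|\,\mathtt o^i)$ and earns
$\gamma^t\mathtt r_{\mathtt x,\mathtt u}$. This is exactly step $t$ of
$\mathtt M$, so the map preserves values.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sufficiency}}

\thmsufficiency*
\begin{proof}
Extend $\iota_\tau$ by any rules $a_{\tau:}$. Their total reward in $\pmb M$ is
the expected earning of $M$ from epoch $\tau$ on. Since $(x_\tau,o_\tau)$ has
law $s(\iota_\tau)$, this equals $J_\tau(s(\iota_\tau),a_{\tau:})$. Taking
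suprema proves the first claim. Taking $\tau=0$ shows that each policy has the
same value in all three problems, which proves the second. For greedy rules,
\eqref{eq:bellman} gives
$R(s_k,a_k)=\upsilon^*_k(s_k)-\upsilon^*_{k+1}(s_{k+1})$, and these terms add up
to $\upsilon^*_0(s_0)$.
\end{proof}

\section{On Piecewise Linearity and Convexity}

\subsection{Proof of Theorem \ref{thm:pwlc}}

\thmpwlc*
\begin{proof}
The probability of a play is the product of the probabilities of its successive
draws. Summing probability times total earning over all plays gives
\begin{equation}
\label{eq:plays}
J_\tau(s,a_{\tau:})=\sum_\omega W(\omega)\,
\underbrace{s(x_\tau,o_\tau)\,a_\tau(u_\tau\,|\,h_\tau)}_{(s\odot a_\tau)(x_\tau,o_\tau,u_\tau)}
\prod_{k=\tau+1}^{\ell'-1}a_k(u_k\,|\,h_k).
\end{equation}

Each term contains exactly one entry of each rule. As a function of any one rule
$a_k$, with $\tau\le k<\ell'$, the sum therefore has the form
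$\sum_h\sum_u a_k(u\,|\,h)\,g(h,u)$, where $g$ does not depend on $a_k$. An
average is at most a maximum, so the sum does not decrease when each
$a_k(\cdot\,|\,h)$ is replaced by the point mass at a maximizer of $g(h,\cdot)$.
Do this in turn to every rule being optimized. Both suprema in
\eqref{eq:values} become maxima over all sequences of deterministic rules. These
sequences form a finite set, which does not depend on the arguments of
$\upsilon^*_\tau$ or $q^*_\tau$.

For each deterministic $a_{\tau:}$, the sum \eqref{eq:plays} is a linear form in
$s$. For each deterministic $a_{\tau+1:}$, it is a linear form in
$s\odot a_\tau$. Let $V_\tau$ and $B_\tau$ consist of the coefficient vectors of
these forms, respectively.
\end{proof}

\subsection{Proof of Theorem \ref{thm:backup}}

\thmbackup*
\begin{proof}
By \eqref{eq:RT},
$R(s',a)+\langle T(s',a),\alpha\rangle=\langle s'\odot a,\beta_\alpha\rangle$.
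The maximum in the statement is thus the maximum of
$\langle s'\odot a,\beta_\alpha\rangle$ over $(a,\alpha)\in A_\tau\times V$. One
of these numbers is
$\langle s'\odot d,\beta\rangle=\langle s',\alpha^s\rangle$, which proves the
inequality. At $s'=s$ it is the largest of them, because
\[
\langle s\odot a,\beta_\alpha\rangle
=\sum_h\sum_u a(u\,|\,h)\sum_{(x,o)\colon h(o)=h}s(x,o)\,\beta_\alpha(x,o,u)
\le\langle s\odot d_\alpha,\beta_\alpha\rangle
\le\langle s\odot d,\beta\rangle.
\]
Finally, each $\beta_\alpha$ has $|X||O_\tau||U(\tau)|$ entries, and each entry
costs $\pmb O(|X||Z|)$ operations. The remaining work is linear in the total
number of entries.
\end{proof}

\end{document}
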